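Claude

*Autonomous unpublished manuscript*

Research Article

# Systems of Variational Inclusions Involving a Uniform P-Mapping: An Exponential Query Lower Bound and the Optimality of Nested Bisection

We study systems of $N$ variational inclusions with a single-valued Lipschitz coupling $S$. In a smooth Banach space, such a system is well posed, uniformly over all $m$-accretive operators, exactly when $S$ is a uniform P-mapping. We determine how many evaluations of $S$ are then needed when the unknowns are real numbers. Let $N\ge2$, and let the bound $\kappa$ on the condition number satisfy $\log_2\kappa\ge 2^{11}N^4$. Reducing the error by a factor $\varepsilon\le1/2$ costs $(\log\kappa)^{N-1}\log(1/\varepsilon)$ evaluations in the worst case, up to factors depending only on $N$, and nested bisection attains this order. The lower bound is exponential in $N$ for $\log\kappa$ of order $N^4$. It holds for randomized methods that receive all derivatives, for complementarity problems, and for smooth equations with totally positive Jacobian.

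## 1. Introduction

Many equilibrium problems consist of several variational inclusions, each with its own unknown, joined by a coupling. In 1994, Hassouni and Moudafi [1] treated a single inclusion by a perturbed resolvent method. In 2009, Zou and Huang [2] considered systems with $H(\cdot,\cdot)$-accretive operators in Banach spaces. In 2012, Junlouchai and Plubtieng [3] passed to an arbitrary number $N$ of inclusions and imposed one smallness inequality on each of them. Such work raises two questions. How far can the hypothesis on the coupling be weakened? Is there still an efficient algorithm under the weakest hypothesis?

The answer to the first question has classical roots. In 1958, Samelson et al. [4] characterized the unique solvability of linear complementarity problems by P-matrices. In 1965, Gale and Nikaidô [5] proved that a mapping with P-matrix Jacobian is injective on rectangles. Moré and Rheinboldt [6] introduced P-functions, and uniform P-functions became a standard class for variational inequalities on product sets (see [7, Section 3.5]). This class contains the strongly monotone couplings and the single-valued couplings of [3].

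For real unknowns, both of these subclasses can be solved with few evaluations. The ellipsoid method applies to strongly monotone problems [8]. The hypothesis of [3] gives a contraction for the maximum norm, to which the algorithm of Chen et al. [9] applies. In both cases the number of evaluations is polynomial in $N$, $\log\kappa$ and $\log(1/\varepsilon)$, where $\kappa$ is the condition number and $\varepsilon$ is the accuracy. These methods improve greatly on nested bisection [10, 11], whose cost is an $N$th power of a logarithm.

On the other hand, Hirsch et al. [12] proved an exponential lower bound for fixed points of general Lipschitz mappings, with no P-property imposed. For unique sink orientations, which are discrete relatives of P-functions, Schurr and Szabó [13] obtained an almost quadratic lower bound. For order-preserving mappings, Etessami et al. [14] showed that nested bisection is optimal in dimension two, and Fearnley et al. [15] showed that it is not optimal in dimension three. We know of no earlier superpolynomial lower bound for P-functions.

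In this paper, we first check that the uniform P-condition is the exact condition for uniform well-posedness in smooth Banach spaces. We then answer the second question for real unknowns. For $N\ge2$, $\log_2\kappa\ge2^{11}N^4$ and $0<\varepsilon\le1/2$, the optimal number $Q$ of evaluations satisfies

$$\frac1{256N}\Big(\frac{\log_2\kappa}{2^{10}N^4}\Big)^{N-1}\log_2\frac1\varepsilon\ \le\ Q\ \le\ 2N\,(4N\log_2\kappa)^{N-1}\Big\lceil\log_2\frac1\varepsilon\Big\rceil. \tag{1.1}$$

The lower bound is the main result. Its key step uses total positivity to turn a large class of homeomorphisms into uniform P-mappings by one fixed linear change of variables. The idea of hiding one search behind another appears, in dimension two, in [14].

Our examples are nonlinear, so they do not decide the complexity of P-matrix linear complementarity problems. The bound also does not exclude methods that are polynomial in $N$ and in $\kappa$ itself.

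## 2. Preliminaries

Let $X$ be a real smooth Banach space. Thus its normalized duality mapping $J$ is single valued, and $Jx/\|x\|$ is the Gâteaux derivative of the norm at $x\neq0$. We give $X^N$, and in particular $\mathbb R^N$, the norm $\|a\|=\max_i\|a_i\|$. Matrices carry the corresponding operator norm, which is the largest absolute row sum. Logarithms are to base $2$.

**Definition 2.1.** An operator $M:X\to2^X$, possibly with empty values, is called

(i) accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$;

(ii) $m$-accretive if, in addition, $I+\lambda M$ is onto for every $\lambda>0$.

The resolvents $(I+\lambda M)^{-1}$ of an $m$-accretive operator are nonexpansive. For $X=\mathbb R$, the mappings $(I+M)^{-1}$ are exactly the nondecreasing nonexpansive functions.

**Definition 2.2.** A mapping $S=(S_1,\dots,S_N):X^N\to X^N$ is called a uniform P-mapping with modulus $\mu>0$ if

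$$\max_{i}\,\langle S_i(a)-S_i(b),J(a_i-b_i)\rangle\ge\mu\|a-b\|^2,\qquad\forall a,b\in X^N. \tag{2.1}$$

**Definition 2.3.** A real square matrix is called a P-matrix if its principal minors are positive, and totally positive if all its minors are positive.

If two $N\times N$ matrices $A,A'$ have norms at most $C\ge1$, then their corresponding minors differ by at most

$$NC^{N-1}\|A-A'\|. \tag{2.2}$$

This follows from Hadamard's inequality by changing one row at a time.

**Lemma 2.4** (see [5, 6]). *Let $S:\mathbb R^N\to\mathbb R^N$ be continuously differentiable, and let $S'(x)$ be a P-matrix for every $x$. Then $\max_i(x_i-y_i)(S_i(x)-S_i(y))>0$ whenever $x\ne y$.*

**Lemma 2.5** (see [16]). *Let $B$ be the lower triangular Pascal matrix, $B_{ik}=\binom{i-1}{k-1}$. Its minor with rows $i_1<\dots<i_r$ and columns $k_1<\dots<k_r$ is a positive integer if $i_s\ge k_s$ for all $s$. Every other minor vanishes for all lower triangular matrices.*

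We also use $(B^{-1})_{ik}=(-1)^{i-k}B_{ik}$ and $\|B\|,\|B^\top\|\le2^N$.

**Lemma 2.6.** *Let $S:\mathbb R^N\to\mathbb R^N$ be continuously differentiable and let $0<\nu\le L$. Suppose that, for every $x$, $\|S'(x)\|\le L$ and every matrix within distance $\nu$ of $S'(x)$ is a P-matrix. Then $S$ is a uniform P-mapping with modulus $\nu^2/(4L)$.*

*Proof.* Let $h=x-y\ne0$. Obtain $h'$ from $h$ by replacing with zero each coordinate of modulus less than $\nu\|h\|/(2L)$. Since $\|h'\|=\|h\|$, there is a rank-one matrix $A$ of norm $\nu$ with $(Ah')_i=\nu\|h\|\operatorname{sign}h'_i$ for all $i$. Lemma 2.4, applied to $S-A$, gives an index with $h_i'=h_i\ne0$ and

$$\operatorname{sign}(h_i)\,\big(S_i(y+h')-S_i(y)\big)>\nu\|h\|.$$

Replacing $y+h'$ with $x$ changes the left side by at most $\nu\|h\|/2$. Now multiply by $|h_i|\ge\nu\|h\|/(2L)$. □

## 3. Main Result

Given $p\in X^N$, we consider the problem of finding $a=(a_1,\dots,a_N)\in X^N$ such that

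$$p_i\in S_i(a_1,\dots,a_N)+M_i(a_i),\qquad i=1,\dots,N. \tag{3.1}$$

If $p=0$ and $S_i(a)=\tilde S_i(a_i,U_i(a_{N+1-i}))$, this is the system of [3] with single-valued $U_i$. If $X=\mathbb R$, $p=0$ and each $M_i$ is the normal cone of $[0,\infty)$, it is the complementarity problem

$$a_i\ge0,\qquad S_i(a)\ge0,\qquad a_iS_i(a)=0,\qquad i=1,\dots,N. \tag{3.2}$$

We use the following assumptions:

(A1) each $M_i$ is $m$-accretive;

(A2) $S$ is Lipschitz continuous with constant $L>0$;

(A3) $S$ is a uniform P-mapping with modulus $\mu>0$.

The ratio $L/\mu$ is called the condition number. Our first theorem is a Banach space form of the classical principle recalled in the introduction.

**Theorem 3.1.** *Let $X$ be smooth and let $S$ satisfy (A2). Then the following are equivalent:*

(i) *$S$ satisfies (A3) for some $\mu>0$;*

(ii) *there is $C>0$ such that, for all operators satisfying (A1), problem (3.1) has a unique solution for every $p$, and this solution is a $C$-Lipschitz function of $p$.*

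*Proof.* Assume (i), and put $M=M_1\times\dots\times M_N$. Let $\lambda\ge0$, $p\in(\lambda I+S+M)(a)$ and $p'\in(\lambda I+S+M)(b)$. Testing at an index supplied by (2.1) gives

$$\mu\|a-b\|\le\|p-p'\|. \tag{3.3}$$

For $\lambda>L$, the operator $\lambda I+S+M$ is onto, since $a\mapsto(I+M/\lambda)^{-1}((p-S(a))/\lambda)$ is a contraction. Suppose that it is onto for some $\lambda$, with inverse $G_\lambda$. If $\lambda'\ge0$ and $|\lambda-\lambda'|\le\mu/2$, then $a\mapsto G_\lambda(p+(\lambda-\lambda')a)$ is a contraction by (3.3). So the operator is onto for $\lambda'$. Finitely many steps reach $\lambda=0$, and (ii) holds with $C=1/\mu$.

Assume (ii). Choose $0<\gamma<1$ with $2CL\gamma<1$, and suppose that (2.1) fails at $a,b$ for $\mu=L\gamma^2$. Put $h=a-b$, $d=\|h\|>0$ and $\mathcal I=\{i:\|h_i\|\ge\gamma d\}$. Let $b'$ agree with $b$ on $\mathcal I$ and with $a$ elsewhere. For $i\in\mathcal I$, set

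$$j_i=\frac{Jh_i}{\|h_i\|},\qquad w_i=2L\gamma d\,\frac{h_i}{\|h_i\|}-S_i(a)+S_i(b').$$

Then $\langle w_i,j_i\rangle>2L\gamma d-\mu d/\gamma-L\gamma d=0$. Hence $\|h_i-tw_i\|\le\|h_i\|$ for some $t>0$, and the linear mapping $T_ix=\langle x,j_i\rangle(h_i-tw_i)/\|h_i\|$ is nonexpansive. Therefore $M_i(x)=t^{-1}(I-T_i)(x-b_i)$ is $m$-accretive, with $M_i(b_i)=0$ and $M_i(a_i)=w_i$. For $i\notin\mathcal I$, let $M_i$ have graph $\{a_i\}\times X$.

The points $b'$ and $a$ now solve (3.1) for data at distance $2L\gamma d$. Thus $d=\|a-b'\|\le2CL\gamma d<d$, a contradiction. □

The hypotheses of [3], with single-valued $U_i$, imply (A3). In the notation of that paper, let $\vartheta_i$ be the $q$th root in its condition (3.10). An index maximizing $\|a_i-b_i\|$ then gives (2.1) with $\mu=\min_i(\alpha_i-\beta_i-\vartheta_i-\lambda_im_i)/\lambda_i$.

From now on, $X=\mathbb R$ and $p=0$. A *method* knows $N$, $L$, $\mu$ and the operators $M_i$. It learns about $S$ by adaptively choosing points $x\in\mathbb R^N$, called queries, and receiving $S(x)$. Randomization and all other computations are free. A *local query* returns the germ of $S$ at $x$, and hence all existing derivatives there.

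Let $\mathcal C(N,\kappa)$ be the class of systems satisfying (A1)–(A3) with $L/\mu\le\kappa$ whose solution lies in $[-1,1]^N$. Consider the methods that, for every system in this class, return a point within $\varepsilon$ of the solution with probability at least $3/4$. We denote by $Q(N,\kappa,\varepsilon)$ the infimum of their worst-case expected numbers of queries.

**Algorithm 3.2.** Let $\kappa\ge2$ and $n=\lceil3N\log\kappa\rceil$. Suppose that the cube $\prod_i[c_i-r,c_i+r]$ contains the solution. Let $R_i$ be $(I+M_i)^{-1}$ followed by the projection onto $[c_i-r,c_i+r]$.

Procedure $0$ evaluates $S$ at a given point and returns the point and its value. Procedure $k$ receives $x_{k+1},\dots,x_N$, starts with the interval $[c_k-r,c_k+r]$, and repeats the following step $n$ times.

> Let $t$ be the midpoint of the interval. Call Procedure $k-1$ with $t,x_{k+1},\dots,x_N$, obtaining $y$ and $S(y)$. Keep the left half if $R_k(t-S_k(y))<t$, and the right half otherwise.

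It returns the last pair $y,S(y)$.

To update $c_N$, perform only two steps of Procedure $N$ and take the midpoint of the remaining interval. Do the same, from the same cube, with each other coordinate placed last. Then replace $r$ by $r/2$ and repeat.

**Theorem 3.3.** *For $\kappa\ge2$ and $0<\varepsilon\le1/2$, Algorithm 3.2 solves every system in $\mathcal C(N,\kappa)$ to accuracy $\varepsilon$ with at most $2N(4N\log\kappa)^{N-1}\lceil\log(1/\varepsilon)\rceil$ queries.*

*Proof.* Replace each $M_i$ by the $m$-accretive operator with resolvent $R_i$. This does not change the solution. Fix $x_{k+1},\dots,x_N$. By Theorem 3.1, the first $k$ inclusions have a unique solution $x^*$; write $t^*=x_k^*$. Let $x(t)$ solve the first $k-1$ inclusions with $x_k=t$. For this pair, every index other than $k$ gives a nonpositive product in (2.1). Therefore

$$(S_k(x(t))-S_k(x^*))(t-t^*)\ge\mu\|x(t)-x^*\|^2,\qquad\|x(t)-x^*\|\le\kappa|t-t^*|. \tag{3.4}$$

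Let $e_k$ be the worst error of Procedure $k$, with $e_0=0$. If $|t-t^*|>\kappa e_{k-1}$, then $S_k(y)-S_k(x^*)$ has the sign of $t-t^*$. The function $R_k$ is nondecreasing and nonexpansive, and $t^*=R_k(t^*-S_k(x^*))$. Hence $t-R_k(t-S_k(y))$ also has that sign. It follows that $t^*$ always stays within $\kappa e_{k-1}$ of the current interval. By (3.4),

$$e_k\le e_{k-1}+\kappa(2^{1-n}r+\kappa e_{k-1}),$$

and induction gives $e_k\le\kappa^{3k}2^{-n}r$. Each updated coordinate thus has error at most $r/4+\kappa e_{N-1}\le r/2$. One halving of the cube uses $2Nn^{N-1}$ queries. □

We now state the main theorem.

**Theorem 3.4.** *Let $N\ge2$, $\log\kappa\ge2^{11}N^4$ and $0<\varepsilon\le1/2$. Then*

$$Q(N,\kappa,\varepsilon)\ge\frac1{256N}\Big(\frac{\log\kappa}{2^{10}N^4}\Big)^{N-1}\log\frac1\varepsilon. \tag{3.5}$$

*This remains true if local queries are allowed and the class is restricted to $M_1=\dots=M_N=0$ and to $C^\infty$ mappings $S$ whose Jacobian is everywhere totally positive.*

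The proof rests on two lemmas. Let $\mathcal A(\Lambda)$ be the set of $N\times N$ matrices

$$(I-E)^{-1}(D+F), \tag{3.6}$$

where $E$ is strictly lower triangular, $F$ is strictly upper triangular, their entries have modulus at most $\Lambda$, and $D$ is diagonal with entries in $[1/2,3/2]$. The first lemma shows that a single congruence makes all these matrices totally positive. It uses the familiar construction of totally positive matrices from triangular factors (see [17]).

**Lemma 3.5.** *Let $N\ge2$ and $\Lambda\ge2^{16N^2}$. There is an invertible matrix $P$, depending only on $N$ and $\Lambda$, such that*

(i) *$(P^\top x)_N=x_N$ for all $x$, and $\|(P^\top)^{-1}\|\le7/6$;*

(ii) *for every $A\in\mathcal A(\Lambda)$, the matrix $PAP^\top$ is totally positive, its norm is at most $\Lambda^{4N}$, and its principal minors are at least $2^{-N}$.*

*Proof.* Let $B$ be the Pascal matrix and put

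$$T=\operatorname{diag}\big(\Lambda^{2(N-i)}\big),\qquad W=\operatorname{diag}\binom{N-1}{i-1},\qquad P=WBT.$$

The last row of $P^\top$ is $(0,\dots,0,1)$. The last column of $(P^\top)^{-1}=W^{-1}(B^\top)^{-1}T^{-1}$ has entries $\pm1$, and the other columns contribute at most $2^N\Lambda^{-2}$ to any absolute row sum. This proves (i).

For $A$ as in (3.6), set $E'=TET^{-1}$ and $F'=T^{-1}D^{-1}FT$. Their entries have moduli at most $1/\Lambda$ and $2/\Lambda$, respectively. We have

$$PAP^\top=W\,B_1\,(TDT)\,B_2\,W,\qquad B_1=B(I-E')^{-1},\quad B_2=(I+F')B^\top. \tag{3.7}$$

Here $B_1$ is lower triangular, $B_2$ is upper triangular, and both have unit diagonal. They have norms at most $2^{N+1}$ and lie within $2^{N+1}N/\Lambda$ of $B$ and $B^\top$, respectively. By (2.2), corresponding minors differ by at most $N^22^{N^2+N}/\Lambda<1$. Lemma 2.5 now shows that the minors of $B_1$ and $B_2^\top$ are positive where those of $B$ are positive, and zero elsewhere.

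Expand a minor of $B_1(TDT)B_2$ of order $r$ by the Cauchy–Binet formula. All terms are nonnegative, and the term with intermediate index set $\{1,\dots,r\}$ is positive. For a principal minor, the term with its own index set is a product of diagonal entries of $TDT$, so it is at least $2^{-N}$. Multiplication by $W$ does not decrease these minors. Finally, (3.7) has norm at most $2^{4N+3}\Lambda^{4N-4}\le\Lambda^{4N}$. □

The second lemma provides mappings with Jacobians in $\mathcal A(\Lambda)$ whose zeros are hard to find. For integers $N\ge2$ and $m\ge8N$, put

$$r_j=16^{-j},\qquad\theta=16^{-2m},\qquad\delta=\theta^{2N-1},\qquad\Lambda=\theta^{-2N}=2^{16mN},\qquad G=\Big(\frac m{N+1}\Big)^{N-1}. \tag{3.8}$$

**Lemma 3.6.** *There is a random injective $C^\infty$ mapping $\Phi:\mathbb R^N\to\mathbb R^N$, with zero $\zeta$, such that*

(i) *$\Phi'(\xi)\in\mathcal A(\Lambda)$ for every $\xi$;*

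(ii) *$\|\zeta\|\le1/15$, $\Phi(\xi)=\xi-\zeta$ if $\|\xi-\zeta\|\le\delta$, and $\Phi(\xi)=\xi$ if $\|\xi\|>2^{N-2}$;*

(iii) *for $1\le j\le m$, every method that estimates $\zeta_N$ with error less than $r_j$, with probability at least $3/4$, makes at least $jG/4$ local queries to $\Phi$ in expectation.*

*In (iii), probability and expectation refer to both $\Phi$ and the method.*

*Proof.* The $i$th equation will be a search with $m$ stages in the variable $\xi_i$. It will be visible only where the preceding equations are almost solved, and it will be renewed whenever a later variable moves.

*Step 1: a search on the line.* Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$, vanishes outside $(-1/2,1/2)$, and satisfies $|\beta'|\le5$. For $t\in\mathbb R$ and $\sigma\in[-1,1]^m$, define

$$c_j=\sum_{k=1}^jr_k\sigma_k,\qquad z_j=\frac{t-c_j}{r_j}\quad(0\le j\le m),\qquad h(t,\sigma)=\sum_{j=1}^mr_j\sigma_j\beta(z_{j-1}). \tag{3.9}$$

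Since $z_j=16z_{j-1}-\sigma_j$, we have

$$|z_j|\le1\ \Longrightarrow\ |z_k|\le1/8\quad\text{for all }k<j. \tag{3.10}$$

Thus at most one of the numbers $\beta'(z_{j-1})$ is nonzero. It follows that $|\partial_th|\le5/16$ and that $h$ is $1$-Lipschitz in $\sigma$. Also, $|h|\le1/15$, $h=0$ for $|t|\ge1/2$, and $h=c_m$ when $|z_m|\le1$. The function $t-h(t,\sigma)$ vanishes at $t=c_m$ and has slope at least $1/2$. Hence

$$|t-h(t,\sigma)|\le r_m/2\ \Longrightarrow\ |z_m|\le1. \tag{3.11}$$

*Step 2: random signs on staggered grids.* For $1\le i\le N$, let $\ell_i=\theta^{2(N-i)}$ and $\delta_i=\theta\ell_i$, so that $\delta_1=\delta$. For each $j\in\{1,\dots,m\}$, divide $\mathbb R^{N-i}$ into half-open cubes with walls

$$y_k\in\ell_i\Big(\mathbb Z+\frac j{m+1}\Big).$$

Call these cubes $(i,j)$-cells. Give each cell, for each $i$ and $j$, an independent uniform sign $\pm1$. Put

$$\psi(s)=1-\sum_{n\in\mathbb Z}\beta\big(2(m+1)(s-n)\big),\qquad w_{ij}(y)=\prod_k\psi\Big(\frac{y_k}{\ell_i}-\frac j{m+1}\Big).$$

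Let $\sigma^i_j(y)$ be $w_{ij}(y)$ times the sign of the $(i,j)$-cell containing $y$. For $i=N$, there is one cell for each $j$, and $w_{Nj}=1$.

The weight $w_{ij}$ vanishes within $\ell_i/(8(m+1))$ of the walls. It equals $1$ at distance at least $\ell_i/(4(m+1))$ from them. Thus $\sigma^i$ is smooth, with Lipschitz constant at most $10(m+1)N/\ell_i$. Each coordinate of $y$ is near a wall for at most one $j$, so

$$\#\{j:w_{ij}(y)\ne1\}\le N-i. \tag{3.12}$$

*Step 3: the mapping.* Let $\gamma_i=2^{-i}r_m$ and $\xi_{>i}=(\xi_{i+1},\dots,\xi_N)$. Define the components of $\Phi$ successively, for $i=1,\dots,N$, by

$$\Phi_i(\xi)=\xi_i-\chi_i\,h\big(\xi_i,\sigma^i(\xi_{>i})\big),\qquad\chi_i=\prod_{k<i}\beta\Big(\frac{\Phi_k(\xi)}{\gamma_i}\Big)\prod_{k>i}\beta(2^{i-N}\xi_k). \tag{3.13}$$

Regard the right side as a function of $\Phi_1,\dots,\Phi_{i-1},\xi_i,\dots,\xi_N$. Its derivative in $\xi_i$ lies in $[1/2,3/2]$. Its other partial derivatives have modulus at most $\max\{1/\gamma_i,\,1+10(m+1)N/\ell_i\}\le\Lambda$. Therefore $\Phi'=E\Phi'+D+F$ with $E,D,F$ as in (3.6), which proves (i).

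If $\Phi(\xi)=\Phi(\xi')$ and $i$ is the largest index with $\xi_i\ne\xi_i'$, then strict monotonicity in $\xi_i$ gives a contradiction. Hence $\Phi$ is injective.

Define $\zeta_i=c_m(\sigma^i(\zeta_{>i}))$ for $i=N,\dots,1$. Then $\|\zeta\|\le1/15$. Suppose that $i<N$ and that the coordinates of $\zeta_{>i}$ belong to $r_m\mathbb Z\subset\ell_i\mathbb Z$. Then $\sigma^i$ is constant, with entries $\pm1$, within $\ell_i/(2(m+1))$ of $\zeta_{>i}$, and so $\zeta_i\in r_m\mathbb Z$. Since $\zeta_N\in r_m\mathbb Z$, this holds for every $i<N$ by downward induction. If $\|\xi-\zeta\|\le\delta$, upward induction now gives $\chi_i=1$ and $\Phi_i(\xi)=\xi_i-\zeta_i$ for all $i$.

Say that $\xi$ *reaches level $i$* if

$$|\Phi_k(\xi)|\le\gamma_i/2\quad(k<i),\qquad|\xi_i|\le1/2,\qquad|\xi_k|\le2^{N-i-1}\quad(k>i). \tag{3.14}$$

If it does not, then $\Phi_i$ coincides with the $i$th coordinate function near $\xi$. If $\xi$ reaches level $i+1$, then $\chi_i=1$ and $|\Phi_i(\xi)|\le r_m/2$. By (3.10) and (3.11), the numbers $z_j$ belonging to level $i$ then satisfy

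$$|z_j|\le1/8\qquad(0\le j<m). \tag{3.15}$$

In particular, $\xi$ also reaches level $i$. A point of norm greater than $2^{N-2}$ does not reach level $1$, so it reaches no level. This completes (ii). It also shows that only finitely many signs affect $\Phi$.

*Step 4: revealing the signs.* Fix a deterministic method. Call a query an *$i$-leader* if it reaches level $i$ and its part $(\xi_i,\dots,\xi_N)$ is at distance greater than $\delta_i$ from that of every earlier $i$-leader. Process each query in the order $i=1,\dots,N$. If it is an $i$-leader, write $(t,y)=(\xi_i,\xi_{>i})$ and proceed as follows.

> For $j=1,\dots,m$, reveal the sign of the $(i,j)$-cell containing $y$, unless it is already known. Compute $z_j$, and stop if $|z_j|\ge1$.

We claim that the revealed signs determine $h(t',\sigma^i(y'))$ on the ball of radius $2\delta_i$ about $(t,y)$. If a wall separates $y'$ from $y$, then the corresponding weight vanishes at $y'$. So each revealed sign determines its function $\sigma^i_j$ on the ball. Moreover, each $z_j$ differs on the ball from its value at the center by at most

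$$16^m\cdot2\delta_i\Big(1+\frac{(m+1)N}{\ell_i}\Big)\le\frac12. \tag{3.16}$$

If the procedure stops because $|z_j|\ge1$, then $|z_j|\ge1/2$ throughout the ball. By (3.10), all terms of $h$ after the $j$th vanish there, whatever the remaining signs are. This proves the claim.

Every query reaching level $i$ lies, in its last $N-i+1$ coordinates, within $\delta_i$ of an $i$-leader. By induction on $i$, the revealed signs therefore determine the germ of $\Phi$ at every query. All choices of the method and of the revealing procedure thus depend only on previously revealed signs. Conditionally on these, the other signs remain independent and uniform.

*Step 5: counting.* Let $q$ be the total number of queries, $n_i$ the number of $i$-leaders, and $b_i$ the number of revealed signs of level $i$.

Suppose that a new sign is revealed at a stage with $w_{ij}(y)=1$. At most one of the two numbers $16z_{j-1}\pm1$ has modulus less than $1$. So the procedure stops with conditional probability at least $1/2$. Each leader therefore reveals at most two such signs in conditional expectation. By (3.12), it reveals at most $N-i$ other signs. Summing over the queries, we get

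$$\mathbb Eb_i\le(N-i+2)\,\mathbb En_i. \tag{3.17}$$

Next, let $i<N$. Assign to each $(i+1)$-leader an $i$-leader within $\delta_i$ of it in the last $N-i+1$ coordinates. By (3.15) and (3.16), the procedure for this $i$-leader runs through all $m$ stages. The $i$-leaders assigned to two distinct $(i+1)$-leaders have $y$-parts at distance greater than $\delta_{i+1}-2\delta_i>\ell_i$. They therefore lie in different $(i,j)$-cells for every $j$. Consequently,

$$m\,n_{i+1}\le b_i. \tag{3.18}$$

Since $n_1\le q$, (3.17) and (3.18) give $\mathbb Eb_N\le2\,\mathbb Eq/G$.

The signs of level $N$ are revealed in order. If $b_N<j$, then the $j$th sign is unknown, and reversing it changes $\zeta_N$ by $2r_j$. In that case the output has error less than $r_j$ with conditional probability at most $1/2$. The probability of success is thus at most

$$\frac12+\frac12\,\mathbb P(b_N\ge j)\le\frac12+\frac{\mathbb Eq}{jG}.$$

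Averaging extends this inequality to randomized methods, and (iii) follows. □

*Proof of Theorem 3.4.* Take $m=\lfloor\log\kappa/(256N^3)\rfloor$ and use the notation (3.8). Then $m\ge8N$ and

$$G\ge\Big(\frac{\log\kappa}{2^{10}N^4}\Big)^{N-1}. \tag{3.19}$$

Put $\rho=2^{-N}\delta$ and $u=\log(1/\varepsilon)$. Note that $\log(1/\rho)\le16mN$.

For an integer $K\ge1$ to be chosen, take independent copies $\Phi^{(0)},\dots,\Phi^{(K-1)}$ from Lemma 3.6, with zeros $\zeta^{(k)}$. Define

$$o_0=0,\qquad o_{k+1}=o_k+\rho^k\zeta^{(k)},\qquad V_0=\mathbb R^N,\qquad V_k=\{\xi:\|\xi-o_k\|\le2^{N-1}\rho^k\}\quad(1\le k\le K).$$

The sets $V_k$ are nested. Let

$$\Psi(\xi)=\rho^k\,\Phi^{(k)}\Big(\frac{\xi-o_k}{\rho^k}\Big)\quad\text{on }V_k\setminus V_{k+1},\qquad\Psi(\xi)=\xi-o_K\quad\text{on }V_K.$$

By Lemma 3.6(ii), both formulas that meet along $\partial V_k$ equal $\xi-o_k$ near that boundary. Thus $\Psi$ is smooth and $\Psi'(\xi)\in\mathcal A(\Lambda)$ everywhere. Moreover, $\Psi(o_K)=0$ and $\|o_K\|\le1/14$.

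With $P$ from Lemma 3.5, set

$$S(x)=12\,P\,\Psi(P^\top x/12). \tag{3.20}$$

This mapping has a zero $x^*\in[-1,1]^N$ with $x_N^*=12(o_K)_N$. Its Jacobians are totally positive, have norm at most $L=\Lambda^{4N}$, and have principal minors at least $2^{-N}$. By (2.2), a perturbation of norm at most $\nu=L^{-N}$ changes these minors by at most $N2^{N-1}/L<2^{-N}$. Lemma 2.6 therefore gives (A3) with

$$\frac L\mu=4L^{2N+2}\le\Lambda^{16N^2}=2^{256mN^3}\le\kappa.$$

Hence every equation $S(x)=0$ obtained in this way belongs to $\mathcal C(N,\kappa)$, with the same $L$ and $\mu$.

Local queries to $S$ and to $\Psi$ are equivalent. A method of accuracy $\varepsilon$ thus estimates $(o_K)_N$ to within $\varepsilon/12$ with probability at least $3/4$. Let $q$ be its number of queries.

*Case 1: $\varepsilon\ge\rho$.* Take $K=1$, so that $\Psi=\Phi^{(0)}$, and let $j=\min\{m,\lfloor(u+3)/4\rfloor\}$. Then $j\ge1$, $\varepsilon/12<r_j$ and $j\ge u/(16N)$. Lemma 3.6(iii) gives $\mathbb Eq\ge uG/(64N)$.

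*Case 2: $\varepsilon<\rho$.* Take $K=\lfloor u/\log(1/\rho)\rfloor$. Then $K\ge u/(32mN)$ and $\varepsilon\le\rho^K$. For $0\le k<K$, let $q_k$ count the queries in $V_k\setminus V_{k+1}$.

We construct a method for $\Phi^{(k)}$. It samples the preceding copies itself and simulates the given method, querying $\Phi^{(k)}$ only for points of $V_k$. By injectivity and Lemma 3.6(ii), the returned value has norm at most $\delta/2$ exactly when the point lies in $V_{k+1}$. In that event, $\zeta^{(k)}$ is determined exactly and the new method stops. If the simulated method ends first, with estimate $\hat t$ of $(o_K)_N$, the new method returns $(\hat t-(o_k)_N)/\rho^k$. Whenever the simulated method succeeds, this has error at most $\rho/12+\rho/14<r_m$.

The new method makes at most $q_k+1$ queries. Hence Lemma 3.6(iii) gives $\mathbb Eq_k\ge mG/4-1\ge mG/8$. Summing over $k$, we obtain $\mathbb Eq\ge uG/(256N)$.

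In both cases, (3.19) yields (3.5). □

Theorems 3.3 and 3.4 together give the following result.

**Corollary 3.7.** *For each fixed $N\ge2$,*

$$Q(N,\kappa,\varepsilon)\asymp(\log\kappa)^{N-1}\log(1/\varepsilon),$$

*uniformly for $\log\kappa\ge2^{11}N^4$ and $0<\varepsilon\le1/2$. In this range, Algorithm 3.2 is optimal up to a factor depending only on $N$, even among randomized methods with local queries.*

Taking $\log\kappa=2^{11}N^4$ and $\varepsilon=1/2$, we obtain an exponential bound.

**Corollary 3.8.** *Let $N\ge2$ and $\log\kappa=2^{11}N^4$. Consider the complementarity problems (3.2) in which $S$ is a smooth Lipschitz uniform P-mapping with condition number at most $\kappa$ and the solution lies in $[1,3]^N$. Every method that locates the solution to within $1/2$, with probability at least $3/4$ on each such problem, needs at least $2^{N-9}/N$ local queries in expectation on one of them. In particular, no method for uniform P-function complementarity problems has a query bound polynomial in $N$, $\log\kappa$ and $\log(1/\varepsilon)$.*

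*Proof.* Translate the argument of (3.20) so that its zero lies in $[1,3]^N$. This zero solves (3.2), and it is the only solution by Theorem 3.1. The bound follows from Theorem 3.4. □
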